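\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\fin}{\hspace*{\fill}$\blacksquare$\medskip}

\begin{document}
\title{The smallest detectable difference between successive groups under heavy-tailed errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear model with $g$ ordered groups of variables, where $g$ is proportional to the sample size $n$ and the coefficients change at most $s$ times from one group to the next. The design is deterministic, bounded and well conditioned, and the errors have tail index $\alpha>0$. We determine, up to logarithmic factors and for all $s$, the minimax estimation rate and the smallest jump for which all changes can be identified. For symmetric errors this jump is $n^{-1/2}s^{1/(\alpha r)}$, where the integer $r$ is an explicit step function of $g/n$. Under a quantile condition alone it is $n^{-1/2}s^{\max\{1/2,\,1/(\alpha r)\}}$, which is also the estimation rate. Heavy tails therefore have a polynomial cost that no robust method avoids, and this cost disappears when $g=o(n)$. The upper bounds hold for every such design, including those in which a few observations carry all the information about a contrast.
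\end{abstract}

\section{Introduction}
Suppose that the explanatory variables of a linear model come in $g$ ordered groups of size $p$, and that we want to know which successive groups have different coefficients. Ciuperca \cite{C17} treated this problem for $g=O(n^c)$ with $c<1$. Ciuperca, Maciak and Wahl \cite{CMW} posed it for $g$ of the same order as $n$. They asked only that the design have bounded entries and a well-conditioned Gram matrix, and they proposed a fused quantile method for errors without moments. Their theory concerns a bounded number of changes. Their simulations go further, to Cauchy errors and a positive fraction of changes. In this paper we find out when the changes can be detected in their model, by any method.

We first describe what is known. For the identity design, the fused quantile estimator needs no tail condition, either for its risk in Huber loss \cite{PC} or for its pointwise error \cite{ZC}. Piecewise constant coefficients can also be recovered from Gaussian or nearly isometric designs, with bounds in terms of the Euclidean norm of the noise \cite{GMS,XF}. The theory of robust regression in high dimension mostly uses random designs \cite{DM,EK,TLSJ}, moment assumptions \cite{SZF}, or conditions that prevent a vector $Xu$ from concentrating on a few observations. Restricted nonlinearity \cite{BC}, spreadness \cite{DNS} and weak stability \cite{PJL} are conditions of this last type. Chen and d'Orsi \cite{CD} show that estimation can be impossible if there is neither enough spreadness nor a tail bound. For fixed designs of dimension proportional to $n$, Lei, Bickel and El Karoui \cite{LBK} obtain coordinatewise results. They require a strongly convex loss, sub-Gaussian errors and further conditions on the design. In fixed dimension, the links between leverage, breakdown and the tails of an estimator are classical \cite{HJKP,MM}.

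The assumptions of \cite{CMW} do not imply spreadness. For example, the Sylvester--Hadamard matrix maps $(1,\dots,1,-1,\dots,-1)^\top$, which has one change, to a vector with one nonzero coordinate. A similar effect makes low frequencies important in total variation compressed sensing \cite{Poon}. The assumptions do imply a bound $h$ on the leverage of each observation, proportional to $g/n$. Put $r=\lceil 1/(2h)\rceil$. For at most $s$ changes and errors of tail index $\alpha$, we prove that the minimax orders are as follows, up to powers of $\log n$.
\begin{center}
\begin{tabular}{l|cc}
Independent errors & $L_2$ estimation error & Smallest detectable jump\\\hline
with $\tau$-quantile zero & $n^{-1/2}s^{\max\{1/2,\,1/(\alpha r)\}}$ & $n^{-1/2}s^{\max\{1/2,\,1/(\alpha r)\}}$\\
also symmetric & $n^{-1/2}s^{\max\{1/2,\,1/(\alpha r)\}}$ & $n^{-1/2}s^{1/(\alpha r)}$
\end{tabular}
\end{center}
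The exponent has a simple meaning. A design can contain about $s$ contrasts, each of which is seen by only $2r$ observations. Such a contrast becomes ambiguous when $r$ of its errors are large, and this happens somewhere at the level $s^{1/(\alpha r)}$.

The main work is to show that no design is worse than this. We prove that the large errors cannot cover half of the energy of any piecewise constant signal, under a condition in which $s$, rather than $g$, plays the role of the dimension. To get below $\sqrt{s/n}$, we also prove a coordinatewise concentration inequality for a Huber-type estimator on an arbitrary design of this class. The estimators that are optimal in all regimes are not known to be computable in polynomial time. We give convex estimators for several important regimes.

Section 2 contains the model and the assumptions. The estimators, their properties and the lower bounds are in Section 3. Section 4 discusses computation and examples. All proofs are collected in Section 5.

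\section{Model}
We write $\ell=\log n$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For index sets $I,J$, the corresponding subvector and submatrix are $v_I$ and $A_{IJ}$. The positive constants $C,c$ may change from line to line, and depend only on $p$ and on the constants in the assumptions. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. Designs, parameters and error laws may vary arbitrarily with $n$ within the assumptions, so all such statements are uniform.

The model is
\begin{equation}\label{model}
Y_i=\sum_{j=1}^g X_{i,j}^\top\beta^0_j+\ep_i,\quad i=1,\dots,n,\qquad\text{that is,}\qquad Y=X\beta^0+\ep .
\end{equation}
Here $\beta_j^0\in\R^p$, the group size $p$ is fixed, and $X$ is a deterministic $n\times d$ matrix with $d=gp\le n$. The errors are always independent, but need not be identically distributed. For $\beta\in\R^d$, let
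\[
\cB(\beta)=\{j\in\{2,\dots,g\}:\beta_j\ne\beta_{j-1}\},\qquad \cB^0=\cB(\beta^0).
\]
For an integer $s\ge1$ and $\delta>0$, define
\[
\Theta(s)=\{\beta:|\cB(\beta)|\le s\},\qquad
\Theta(s,\delta)=\{\beta\in\Theta(s):\|\beta_j-\beta_{j-1}\|\ge\delta\text{ for all }j\in\cB(\beta)\}.
\]
Both $s\le g$ and $\delta$ may depend on $n$, and the estimators may use them. No spacing between the changes is required. The subspace $\cS_B=\{\beta:\cB(\beta)\subseteq B\}$ has dimension $p(|B|+1)$.

\bigskip
\noindent\textbf{Assumptions}\\
The conditions on the design are those of \cite{CMW}. The conditions on the errors appear in Section 3.
\begin{description}
\item[(A1)] All entries of $X$ are at most $C_0$ in absolute value.
\item[(A2)] The eigenvalues of $n^{-1}X^\top X$ lie in $[m_0,M_0]$, where $0<m_0\le M_0<\infty$.
\end{description}
We suppose that $d/n\to\kappa\in(0,1]$. The upper bounds use only $\limsup d/n\le\kappa$. By (A1), (A2) and the Cauchy--Schwarz inequality,
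\begin{equation}\label{lev}
(Xu)_i^2\le h_n\|Xu\|^2\quad\text{for all }u\text{ and }i,\qquad\text{where } h_n=\frac{C_0^2d}{m_0n}.
\end{equation}
The results are expressed through
\begin{equation}\label{r}
h=\frac{C_0^2\kappa}{m_0},\qquad r=\Big\lceil\frac1{2h}\Big\rceil,\qquad \vartheta=\frac{1-2(r-1)h}{4}\in(0,1/4].
\end{equation}
Thus $(r-1)h=1/2-2\vartheta$, so fewer than $r$ observations carry less than half of $\|Xu\|^2$.

\begin{remark}\rm
The rate $O_\PP(b_n)$ in the $L_1$ norm, with $b_n\to0$, is stated in \cite{CMW} for several estimators. It cannot hold when $d/n\to\kappa>0$. Indeed, let $u=c(nd)^{-1/2}(1,\dots,1)^\top$. Then $\beta^0$ and $\beta^0+u$ have the same changes, $\|Xu\|^2\le c^2M_0$ and $\|u\|_1\to c\sqrt\kappa$. If the errors have a common density with finite Fisher information and $c$ is small, the two laws of $Y$ are within total variation distance $1/2$. No estimator is then $L_1$-consistent at both points. We therefore use the $L_2$ and maximum norms, and we rely on no result of \cite{CMW}.
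\end{remark}

\section{Estimation methods}
We give one estimator for each type of error assumption, and then show that both are optimal. Each is defined by pairwise comparisons, an idea due to Le Cam and Birg\'e (see \cite{Bir}) and used in robust regression in \cite{AC,LM}. When $\beta$ and $\beta'$ are compared, we write
\[
e=Y-X\beta,\qquad e'=Y-X\beta',\qquad v=e-e'=X(\beta'-\beta).
\]
We use the convention $\sgn(0)=0$.

\subsection{Quantile loss function}
Let $F_i$ be the distribution function of $\ep_i$. Fix $\tau\in(0,1)$ and $\alpha,c_0,c_1>0$.
\begin{description}
\item[(A3)] $F_i(0)=\tau$ and $|F_i(x)-\tau|\ge c_0\min(|x|,1)$, for all $i$ and $x$.
\item[(A4)] $\PP[|\ep_i|>x]\le c_1x^{-\alpha}$, for all $i$ and $x>0$.
\end{description}
The second part of (A3) holds if the errors have densities bounded below near zero. Cauchy errors satisfy (A4) with $\alpha=1$.

Let $\rho_\tau(x)=x(\tau-\one_{\{x<0\}})$ and $G_n(\beta)=\sum_i\rho_\tau(Y_i-(X\beta)_i)$. With $L=\ell^{7/\alpha}$, define the antisymmetric process
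\begin{equation}\label{Q}
Q_n(\beta,\beta')=L\ell\,[G_n(\beta)-G_n(\beta')]+\sum_{i=1}^n v_i^2\,\one_{\{|v_i|>L\}}\sgn(|e_i|-|e_i'|).
\end{equation}
A negative value favours $\beta$. In the second term, each observation at which the two fits are far apart votes for the nearer one, with weight $v_i^2$. For $\beta\in\Theta(s)$, put
\[
\rad(\beta)=\sup\{\|\beta'-\beta\|:\beta'\in\Theta(s),\ Q_n(\beta,\beta')\ge0\}.
\]
The estimator $\widehat\beta$ is a point of $\Theta(s)$ that minimizes $\rad$ up to $1/n$. All sets involved are semialgebraic, so the choice can be made measurably.

\begin{theorem}\label{thQ}
Assume (A1)--(A4) and $\beta^0\in\Theta(s)$. Let $\nu=\min(\alpha r,2)$. With high probability,
\begin{equation}\label{rateQ}
\|\widehat\beta-\beta^0\|\le Cn^{-1/2}\Big(\ell^{\,2+7/\alpha}\sqrt s+\big(s\,\ell^{\,4r+7}\big)^{1/\nu}\Big).
\end{equation}
\end{theorem}

The error in any jump is at most $\sqrt2\,\|\widehat\beta-\beta^0\|$. This gives a detection result.

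\begin{corollary}\label{corQ}
If, moreover, $\beta^0\in\Theta(s,\delta)$ and $\delta$ is at least four times the right side of \eqref{rateQ}, then $\{j:\|\widehat\beta_j-\widehat\beta_{j-1}\|>\delta/2\}=\cB^0$ with high probability.
\end{corollary}

\subsection{Truncated least squares loss function}
For symmetric errors, jumps much smaller than the $L_2$ error can be detected. The next lemma and theorem need neither (A3) nor (A4).
\begin{description}
\item[(A5)] For each $i$, the variables $\ep_i$ and $-\ep_i$ have the same law.
\end{description}
Let $\psi$ be the odd function whose derivative equals $1$ on $[0,1]$, decreases linearly to $0$ on $[1,1+2\vartheta]$, and vanishes afterwards. Then $|\psi|\le1+\vartheta$. For a threshold $L>0$, now a tuning parameter, put $\psi_L(x)=L\psi(x/L)$ and
\[
V_n(\beta)=\sum_{i=1}^n\int_0^{Y_i-(X\beta)_i}\psi_L(x)\,dx .
\]
This is a smoothed version of Huber's loss \cite{Hub}. Let $\widetilde\beta_B$ be its minimizer on $\cS_B$, of least norm if there are several. The threshold has to satisfy
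\begin{equation}\label{tail}
\max_i\PP\big[|\ep_i|>L/\ell\big]\le s^{-1/r}\ell^{-10}.
\end{equation}

\begin{lemma}\label{lemH}
Assume (A1), (A2), (A5) and \eqref{tail}. Let $B\supseteq\cB^0$ be deterministic, with $|B|\le s$. With high probability, $V_n$ has a unique minimizer on $\cS_B$, and
\[
\|\widetilde\beta_B-\beta^0\|_\infty\le CL\sqrt{\ell/n}.
\]
\end{lemma}

To select $B$ we use a second antisymmetric process,
\begin{equation}\label{U}
U_n(\beta,\beta')=\frac12\sum_{i=1}^n v_i\Big\{\psi_L(e_i)+\psi_L(e_i')+\big[v_i-\psi_L(e_i)+\psi_L(e_i')\big]\sgn(|e_i|-|e_i'|)\Big\}.
\end{equation}
An observation with both residuals in $[-L,L]$ contributes the least squares difference $(e_i^2-e_i'^2)/2$. An observation with $|v_i|\gg L$ again casts a weighted vote.

The \emph{candidates} are the vectors $\widetilde\beta_B$, $|B|\le s$, that belong to $\Theta(s,\delta/2)$. The estimator $\check\beta$ is the candidate for which $U_n(\check\beta,\beta')<0$ for every other candidate $\beta'$. By antisymmetry there is at most one. If there is none, we set $\check\beta=0$. This estimator has the oracle property.

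\begin{theorem}\label{thH}
Assume (A1), (A2), (A5) and $\beta^0\in\Theta(s,\delta)$. Take $L=\delta\sqrt n/\ell$ and suppose that \eqref{tail} holds. With high probability,
\[
\cB(\check\beta)=\cB^0\qquad\text{and}\qquad\check\beta=\widetilde\beta_{\cB^0}.
\]
Under (A4), condition \eqref{tail} holds whenever
\begin{equation}\label{rateH}
\delta\ge c_1^{1/\alpha}\,\ell^{\,2+10/\alpha}\;n^{-1/2}s^{1/(\alpha r)}.
\end{equation}
\end{theorem}

Note that $\check\beta$ uses no information about the error laws.

\begin{remark}\rm
If $g=o(n)$, the upper bounds apply with arbitrarily small $\kappa$, and hence with arbitrarily large $r$. For every $\alpha>0$, the $L_2$ rate is then $\sqrt{s/n}$ up to logarithms. Under symmetry, jumps of size $n^{-1/2+\epsilon}$ are detected for every $\epsilon>0$ and all $s$.
\end{remark}

\subsection{Lower bounds}
Put $s_*=\min(s,g/\ell^2)$, so that $s/\ell^2\le s_*\le s$. Assumptions (A1) and (A2) force $m_0\le\min(M_0,C_0^2)$. We require this inequality to be strict, and we exclude the values of $h$ at which $r$ jumps.

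\begin{theorem}\label{thL}
Suppose that $m_0<\min(M_0,C_0^2)$ and that $1/(2h)$ is not an integer. Suppose also that $\kappa<1$, or that $n=gp$ runs through powers of two. Let $c_0$ be small enough and $c_1$ large enough, depending on $\tau$ and $\alpha$. There are constants $c,s_0>0$ such that the following holds for all large $n$ and all $s_0\le s\le g$.

(i) There are a design satisfying (A1), (A2) and i.i.d.\ errors satisfying (A3), (A4) for which every estimator $\widehat b$ of $\beta^0$ and every estimator $\widehat B$ of $\cB^0$ satisfy
\begin{align*}
&\sup_{\beta^0\in\Theta(s)}\PP\big[\|\widehat b-\beta^0\|\ge c\,n^{-1/2}s_*^{1/\nu}\big]\ge\tfrac13,\\
&\sup_{\beta^0\in\Theta(s,\delta)}\PP\big[\widehat B\ne\cB^0\big]\ge\tfrac13\qquad\text{for }\delta=c\,n^{-1/2}s_*^{1/(\alpha r)}.
\end{align*}
The error law depends only on $\tau$ and $\alpha$, has a smooth positive density, and is symmetric if $\tau=1/2$. If $h>1$, it can be taken to be Student's law with $\alpha$ degrees of freedom, centred at its $\tau$-quantile.

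(ii) There is a design satisfying (A1), (A2) for which every $\widehat B$ has $\PP[\widehat B\ne\cB^0]\ge1/3$ for some $\beta^0\in\Theta(s,c\sqrt{s_*/n})$ and some independent errors satisfying (A3), (A4).
\end{theorem}

Together with Theorem \ref{thQ}, Corollary \ref{corQ} and Theorem \ref{thH}, this proves the table in the Introduction. Part (ii) shows that symmetry cannot be dropped from Theorem \ref{thH} when $\alpha r>2$. The errors used in (ii) are not identically distributed. For i.i.d.\ asymmetric errors and $\alpha r>2$, we only know that the detection boundary lies between the two values in the table.

\section{Computation and examples}
\subsection{Convex estimators}
The estimator $\check\beta$ requires $g^{O(s)}$ convex fits and comparisons. This is polynomial when $s$ is bounded. At the other extreme, suppose that $s$ is within a logarithmic factor of $g$. Lemma \ref{lemH} with $B=\{2,\dots,g\}$ shows that a single unpenalized fit, followed by thresholding of its jumps, attains the boundary for symmetric errors.

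For intermediate $s$ we use a multiscale fused penalty, based on the familiar Haar representation of piecewise constant vectors (see \cite{NW}). Split the groups into $m=\min(g,\lceil s\ell^6\rceil)$ consecutive blocks whose lengths differ by at most one. Bisect each block recursively, as evenly as possible, down to single groups. To each bisected interval and each of the $p$ coordinates, associate a unit vector that is supported there, is constant on each half, and has sum zero. Let $W$ be the matrix with these rows. They form an orthonormal basis of the orthogonal complement of the blockwise constant vectors. Define
\[
\overline\beta\in\mathop{\rm arg\,min}_{\beta\in\R^d}\big\{V_n(\beta)+\lambda\|W\beta\|_1\big\},\qquad \lambda=\frac{L\sqrt n}{\ell\sqrt s}.
\]

\begin{theorem}\label{thC}
Assume (A1), (A2), (A4), (A5) and $\beta^0\in\Theta(s)$. Take $L=(s\ell^{19})^{1/\min(\alpha,2)}$. With high probability, $\|\overline\beta-\beta^0\|\le L/(2\sqrt{M_0n})$.
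\end{theorem}

Up to logarithms, $\overline\beta$ is therefore optimal for estimation if $r=1$ or $\alpha\ge2$. After thresholding, it is optimal for detection if $r=1$ and $\alpha\le2$. We do not know whether the remaining regimes can be reached in polynomial time.

\subsection{Examples}
\textbf{Square designs.} The simulations of \cite{CMW} use $n=gp$ and include Cauchy errors. Here $h\ge1$, so $r=1$. For this ratio and these errors, the minimax estimation error and detectable jump are both $s/\sqrt n$, up to logarithms. Jumps of fixed size are found by $\overline\beta$ on every admissible design if $s\le n^{1/2-\epsilon}$. If $s\ge n^{1/2+\epsilon}$, there are admissible designs on which no method finds them.

\medskip\noindent
\textbf{A positive fraction of changes.} Let $s$ be proportional to $g$ and let the errors be symmetric. Jumps of fixed size can be detected if $\alpha r>2$, and in general cannot if $\alpha r<2$. For $\alpha=1$ the boundary is $n^{1/2}$ when $h>1/2$, of constant order when $1/4<h<1/2$, and $n^{-1/6}$ when $1/6<h<1/4$, always up to logarithms.

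\medskip
These impossibility statements concern the worst design allowed by (A1) and (A2). They do not describe a typical Gaussian design, such as those simulated in \cite{CMW}.

\section{Proofs}
Throughout, $n$ is large and $\xi_1,\dots,\xi_n$ are independent uniform signs. We use Schur's bound: $\|A\|^2$ is at most the largest absolute row sum of $A$ times its largest absolute column sum. We also use three published inequalities.

\begin{description}
\item[(I1)] \cite[Theorem 5.1.1]{Tr}. If $A_i$ are independent positive semidefinite matrices of order at most $n$ with $\|A_i\|\le R$, then $\E\|\sum A_i\|\le2\|\sum\E A_i\|+R\ell$.
\item[(I2)] \cite[Lemma 3.5]{RV}. Let $\Sigma_k$ be the set of unit vectors with at most $k\ge2$ nonzero coordinates. For at most $n$ vectors $x_i$ of dimension at most $n$, with $\|x_i\|_\infty\le C_0$,
\[
\E\sup_{y\in\Sigma_k}\Big|\sum_i\xi_i(x_i^\top y)^2\Big|\le C\sqrt k\,\ell^2\sup_{y\in\Sigma_k}\Big(\sum_i(x_i^\top y)^2\Big)^{1/2}.
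\]
\item[(I3)] \cite[Theorem 5.3]{BLM}. Let $\xi^{(k)}$ be $\xi$ with its $k$th sign reversed. If $\sum_k(f(\xi^{(k)})-f(\xi))^2\le V$ for every $\xi$, then $\PP[|f-\E f|>t]\le2e^{-t^2/V}$.
\end{description}

We begin with two auxiliary lemmas. Let $P$ be a deterministic positive semidefinite $n\times n$ matrix of rank at most $D$, with $\|P\|\le M_0/m_0$ and $P_{ii}\le h_n$ for all $i$. Then $|P_{ij}|\le h_n$. Define
\[
N_i=\{j:|P_{ij}|>\ell^{-2}\},\qquad P'_{ij}=P_{ij}\one_{\{j\in N_i\}},\qquad P''=P-P'.
\]
Since $\sum_jP_{ij}^2\le C$ and $\sum_{i,j}P_{ij}^2\le CD$,
\begin{equation}\label{deg}
|N_i|\le C\ell^4,\qquad\sum_i|N_i|^r\le CD\ell^{4r},\qquad\|P''\|\le C\ell^2 .
\end{equation}
The last bound follows from $\sum_j|P'_{ij}|\le\ell^2\sum_jP_{ij}^2$ and Schur's bound. Call a set $I$ \emph{thin} for $P$ if $|I\cap N_i|\le r-1$ for every $i$. A thin set satisfies
\begin{equation}\label{thin}
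\max_{1\le i\le n}\sum_{j\in I}|P'_{ij}|\le(r-1)h_n .
\end{equation}
In both lemmas, $T$ is a random set that contains each index independently, with probability at most $\eta\le\ell^{-6}$.

\begin{lemma}\label{lemP}
The probability that $T$ is not thin is at most $CD(\eta\ell^4)^r$. With high probability,
\begin{equation}\label{small}
\max_{1\le i\le n}\|P''_{iT}\|\le\ell^{-1},\qquad\|P''_{TT}\|\le\ell^{-1/2}.
\end{equation}
On this event every thin $I\subseteq T$ satisfies $\|P_{II}\|\le(r-1)h_n+\ell^{-1/2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lemP}.}\\
The first claim follows from $\PP[|T\cap N_i|\ge r]\le(\eta|N_i|)^r$ and \eqref{deg}. Next apply (I1) to the diagonal matrices $\one_{\{j\in T\}}\diag\big((P''_{ij})^2:i\le n\big)$, $j\le n$. This gives
\[
\E\max_i\|P''_{iT}\|^2\le C\eta+\ell^{-3}\le C\ell^{-3}.
\]
For $P''_{TT}$ we use decoupling, as in \cite{BT}. Its diagonal has norm at most $\ell^{-2}$. Its off-diagonal part is four times the average, over all $J\subseteq\{1,\dots,n\}$, of the matrices $P''_{T\cap J,\,T\setminus J}$ padded with zeros. Fix $J$ and condition on $T\setminus J$, which is independent of $T\cap J$. Applying (I1) to the outer products of the rows, and then averaging, we get
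\[
\E\|P''_{T\cap J,\,T\setminus J}\|^2\le2\eta\|P''\|^2+\ell\,\E\max_i\|P''_{iT}\|^2\le C\ell^{-2}.
\]
Hence $\E\|P''_{TT}\|\le C/\ell$, and Markov's inequality gives \eqref{small}. The last claim follows from \eqref{thin} and Schur's bound.\fin

For the second lemma, split the groups into $m=\min(g,\lceil s\ell^5\rceil)$ consecutive blocks of length at most $2g/m$. Let $\Pi$ be the orthogonal projection onto the vectors $\beta$ for which $\beta_j$ is constant on each block. The matrix
\begin{equation}\label{coarse}
P^{(s)}=(m_0n)^{-1}X\Pi X^\top
\end{equation}
satisfies the conditions above, with $D=mp\le Cs\ell^5$.

\begin{lemma}\label{lemU}
With high probability, every $I\subseteq T$ that is thin for $P^{(s)}$ satisfies
\begin{equation}\label{half}
\|v_I\|^2\le(1/2-\vartheta)\|v\|^2\qquad\text{for all }v\in X\Theta(2s).
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lemU}.}\\
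Let $u\in\Theta(2s)$. The vector $u-\Pi u$ vanishes outside at most $2s$ blocks, and is zero if $m=g$. So it has at most $k=\lceil4n\ell^{-5}\rceil$ nonzero coordinates. Put $\Omega=\sup_{y\in\Sigma_k}\|(Xy)_T\|^2$. By (A2), symmetrization and (I2),
\[
\E\Omega\le\eta M_0n+C\sqrt k\,\ell^2(\E\Omega)^{1/2}.
\]
Thus $\E\Omega\le Cn/\ell$, and $\Omega\le n\ell^{-1/2}$ with high probability. Let $v=Xu$, so that $\|u\|\le\|v\|/\sqrt{m_0n}$. Splitting $u$ into $\Pi u$ and $u-\Pi u$ and using Lemma \ref{lemP}, we obtain
\[
\|v_I\|\le\Big(\sqrt{m_0n\|P^{(s)}_{II}\|}+\sqrt\Omega\Big)\|u\|\le\Big(\sqrt{(r-1)h}+o(1)\Big)\|v\| .
\]
Since $(r-1)h=1/2-2\vartheta$, this proves \eqref{half}.\fin

The two proofs use only $(r-1)h=1/2-2\vartheta$. Both lemmas therefore also hold, whatever $h$ is, with $(r,\vartheta)$ replaced by $(1,1/4)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thQ}.}\\
\emph{Step 1: the large errors.} Let $P=P^{(s)}$ and $T=\{i:|\ep_i|\ge L/2\}$. By (A4), the inclusion probabilities are at most $\ell^{-6}$. Let $T_1$ be the set of $j\in T$ for which some $N_i$ contains $j$ and $r-1$ other indices $k$ with $|\ep_k|\ge|\ep_j|$. The set $T_0=T\setminus T_1$ is thin. Indeed, if $r$ of its elements lay in one $N_i$, the one with the smallest absolute error would belong to $T_1$. So \eqref{half} holds for $I=T_0$ with high probability.

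Put $R_1=(s\ell^{4r+7})^{1/\nu}$ and $K(x)=|\{j\in T_1:|\ep_j|>x\}|$. For $x\ge1$, independence, (A4) and \eqref{deg} give
\[
\E K(x)\le\sum_i|N_i|^r(c_1x^{-\alpha})^r\le C\ell^{-2}(R_1/x)^\nu .
\]
In particular, $K(R_1)=0$ with high probability. Moreover $K(x)=K(1)$ for $x\le1$, because $L/2>1$. As $\nu\le2$,
\[
\E\sum_{j\in T_1}\min(\ep_j^2,R_1^2)=\int_0^{R_1}2x\,\E K(x)\,dx\le C\ell^{-2}R_1^2(1+\log R_1)\le CR_1^2/\ell .
\]
Therefore $\|\ep_{T_1}\|\le R_1$ with high probability.

\emph{Step 2: the vote.} Take $\beta=\beta^0$ and $\beta'\in\Theta(s)$. Then $e=\ep$ and $v\in X\Theta(2s)$. The sign in \eqref{Q} is $-1$ whenever $|\ep_i|<|v_i|/2$. Every other index with $|v_i|>L$ belongs to $T$ and satisfies $v_i^2\le4\ep_i^2$. Hence the second term of \eqref{Q} is at most
\begin{equation}\label{vote}
-\sum_iv_i^2\one_{\{|v_i|>L\}}+2\|v_{T_0}\|^2+8\|\ep_{T_1}\|^2
\le-\sum_iv_i^2\one_{\{|v_i|>L\}}+(1-2\vartheta)\|v\|^2+8R_1^2 .
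\end{equation}

\emph{Step 3: the quantile term.} By Knight's identity \cite{Kn} and (A3), for every real $t$,
\[
\E[\rho_\tau(\ep_i-t)-\rho_\tau(\ep_i)]=\int_0^{t}(F_i(x)-\tau)\,dx\ge\frac{c_0}{2L}\,t^2\one_{\{|t|\le L\}} .
\]
So the first term of \eqref{Q} is at most $-\sum_iv_i^2\one_{\{|v_i|\le L\}}+L\ell\,|\mathcal G(v)|$, where $\mathcal G(v)$ is the centred version of $\sum_i[\rho_\tau(\ep_i-v_i)-\rho_\tau(\ep_i)]$.

The set $X\Theta(2s)$ is a union of at most $n^{2s}$ subspaces of dimension at most $3ps$. The function $\rho_\tau$ is $1$-Lipschitz. We apply symmetrization and contraction \cite[Theorem 4.12]{LT}, and then Hoeffding's inequality on a $1/2$-net of each unit sphere. With suprema over $v\in X\Theta(2s)$, this gives
\[
\E\sup_{\|v\|\le R}|\mathcal G(v)|\le4\,\E\sup_{\|v\|\le R}|\xi^\top v|\le CR\sqrt{s\ell}.
\]
Let $R_0=L\ell^2\sqrt s$. By Markov's inequality, the probability that $L\ell|\mathcal G(v)|>\vartheta\|v\|^2$ for some $v$ with $2^kR_0\le\|v\|\le2^{k+1}R_0$ is at most $C2^{-k}\ell^{-1/2}$. We sum over $k\ge0$ and add \eqref{vote}. With high probability,
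\[
Q_n(\beta^0,\beta')\le-\vartheta\|v\|^2+8R_1^2\qquad\text{for all }\beta'\in\Theta(s)\text{ with }\|v\|\ge R_0 .
\]
By (A2), it follows that $\rad(\beta^0)\le C(R_0+R_1)/\sqrt n$. One of $Q_n(\beta^0,\widehat\beta)$ and $Q_n(\widehat\beta,\beta^0)$ is nonnegative. Hence
\[
\|\widehat\beta-\beta^0\|\le\max\{\rad(\beta^0),\rad(\widehat\beta)\}\le\rad(\beta^0)+1/n,
\]
which proves \eqref{rateQ}.\fin

\noindent\textbf{Proof of Lemma \ref{lemH}.}\\
By rescaling we may take $L=1$. Let $P$ be the orthogonal projection onto $X\cS_B$. Its rank is at most $2ps$, and $P_{ii}\le h_n$ by \eqref{lev}. Let $T=\{i:|\ep_i|>1/\ell\}$ and $a=1/2-\vartheta$. By \eqref{tail} and Lemma \ref{lemP}, with high probability $T$ is thin and
\begin{equation}\label{good}
\|P_{TT}\|\le a,\qquad\max_i\sum_{j\in T}|P'_{ij}|\le a,\qquad\max_i\|P''_{iT}\|\le1/\ell .
\end{equation}
We condition on values of $(|\ep_i|)$ for which \eqref{good} holds. By (A5), we can write $\ep_i=\xi_i|\ep_i|$.

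\emph{Step 1: a fixed point.} Put $\phi(t,z)=z+\psi(t-z)$. Define $x=x(\xi)\in\R^n$ and $\mu=Px$ by
\begin{equation}\label{fix}
x_i=\ep_i\quad(i\notin T),\qquad x_i=\phi(\ep_i,\mu_i)\quad(i\in T).
\end{equation}
Since $0\le\partial_z\phi\le1$ and $\|P_{TT}\|<1/2$, this is a contractive equation for $x_T$. It has a unique solution. Uniqueness and the oddness of $\psi$ give $x(-\xi)=-x(\xi)$, so $\E x=0$.

\emph{Step 2: the effect of reversing a sign.} Fix $\xi$. Let $\Delta$ be the matrix whose $k$th column is $x(\xi^{(k)})-x(\xi)$. We claim that $\|\Delta\|\le C$. This is clear if $T$ is empty. Otherwise, let $Z$ consist of the rows of $P\Delta$ indexed by $T$, and put
\[
\Gamma_{jk}=\phi(\ep_j,\mu_j+Z_{jk})-\phi(\ep_j,\mu_j),\qquad j\in T,\ k\le n.
\]
By \eqref{fix}, $\Delta=\Lambda+\Gamma$, where $\Gamma$ is padded with zero rows and $\Lambda$ is diagonal. For $k\notin T$ we have $\Lambda_{kk}=-2\ep_k$. For $k\in T$, the entry $\Lambda_{kk}$ is a difference of two values of $\psi$. So $\|\Lambda\|\le3$, and
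\begin{equation}\label{Z}
Z=P_{T\cdot}\Lambda+P_{TT}\Gamma,\qquad|\Gamma_{jk}|\le|Z_{jk}| .
\end{equation}
Each column of $Z$ thus satisfies $\|Z_{\cdot k}\|\le3+\|Z_{\cdot k}\|/2$, so its norm is at most $6$.

Let $\varrho$ be the largest norm of a row of $Z$. We split $P_{TT}=P'_{TT}+P''_{TT}$ in \eqref{Z} and use \eqref{good}. This gives $\varrho\le3+\varrho/2+\|\Gamma\|/\ell$, that is,
\begin{equation}\label{row}
\varrho\le6+2\|\Gamma\|/\ell .
\end{equation}
The function $\psi'$ is Lipschitz with constant $1/(2\vartheta)$. By Taylor's formula, $\Gamma=SZ+\mathcal R$, where $S$ is diagonal with entries in $[0,1]$ and $|\mathcal R_{jk}|\le Z_{jk}^2/(4\vartheta)$. Schur's bound gives $\|\mathcal R\|\le6\varrho/(4\vartheta)$. By \eqref{Z} and \eqref{row},
\[
\|\Gamma\|\le\|Z\|+\frac{3\varrho}{2\vartheta}\le3+\frac12\|\Gamma\|+\frac9\vartheta+\frac{3}{\vartheta\ell}\|\Gamma\| .
\]
For large $n$, this implies $\|\Gamma\|\le C$, and the claim follows.

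For a vector $y$ not depending on $\xi$, the function $f=y^\top x$ satisfies the condition of (I3), because $\|\Delta^\top y\|^2\le C\|y\|^2$. Therefore
\begin{equation}\label{subg}
\PP_\xi\big[|y^\top x|>t\|y\|\big]\le2e^{-ct^2},\qquad t>0.
\end{equation}

\emph{Step 3: the fixed point gives the estimator.} For every $i$,
\[
\mu_i=\sum_{j\in T}P'_{ij}x_j+\sum_{j\in T}P''_{ij}x_j+\sum_{j\notin T}P_{ij}\ep_j .
\]
With probability at least $1-1/n$, the last two sums are at most $C\ell^{-1/2}$ in absolute value for all $i$. For the first of them this follows from \eqref{good} and \eqref{subg}, and for the other from Hoeffding's inequality. Since $|x_j|\le\|\mu\|_\infty+1+\vartheta$ on $T$, we get $\|\mu\|_\infty\le a(\|\mu\|_\infty+1+\vartheta)+C\ell^{-1/2}$. Hence
\[
\|\mu\|_\infty\le\frac{(1-2\vartheta)(1+\vartheta)}{1+2\vartheta}+o(1)\le1-\vartheta .
\]
Let $\beta^*\in\cS_B$ satisfy $X(\beta^*-\beta^0)=\mu$. Its residual vector is $e^*=\ep-\mu$. The last bound and \eqref{fix} show that
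\begin{equation}\label{res}
|e_i^*|<1\quad(i\notin T),\qquad\big(\psi(e_i^*)\big)_{i\le n}=x-\mu=(I_n-P)x .
\end{equation}
The last vector is orthogonal to $X\cS_B$. So $\beta^*$ is a stationary point of the convex function $V_n$ on $\cS_B$. The second derivative there, in a direction $u\in\cS_B$, is at least $\|Xu\|^2-\|(Xu)_T\|^2\ge\|Xu\|^2/2$. Thus $\beta^*$ is the unique minimizer.

Finally, $\beta^*-\beta^0=(X^\top X)^{-1}X^\top Px$. Each coordinate has the form $y^\top x$ with $\|y\|\le(m_0n)^{-1/2}$. Inequality \eqref{subg} and a union bound complete the proof.\fin

\noindent\textbf{Proof of Theorem \ref{thH}.}\\
We keep the notation of the previous proof, with $B=\cB^0$ and $L=1$. Then $\delta=\ell/\sqrt n$. Lemma \ref{lemH} gives $\|\beta^*-\beta^0\|_\infty=o(\delta)$. Hence $\beta^*=\widetilde\beta_{\cB^0}$ is a candidate and $\cB(\beta^*)=\cB^0$. It remains to show that it wins every comparison.

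By Lemma \ref{lemP}, the set $T$ fails to be thin for $P^{(s)}$ with probability at most $C\ell^{5-6r}\to0$. So \eqref{half} holds for $I=T$ with high probability.

Let $J$ be a set of $k\ge1$ indices outside $\cB^0$. The space $(I_n-P)X\cS_{\cB^0\cup J}$ has dimension $pk$, and its unit sphere has a $1/2$-net with at most $5^{pk}$ points. There are at most $n^k$ such sets. Apply \eqref{subg} with $t=C\sqrt{k\ell}$ and sum over the nets, over $J$ and over $k$. By \eqref{res}, with high probability,
\begin{equation}\label{score}
\Big|\sum_iv_i\psi(e_i^*)\Big|\le C\sqrt{|J|\ell}\,\|v\|\qquad\text{for all }J\text{ and all }v\in X\cS_{\cB^0\cup J}.
\end{equation}
This includes $J=\emptyset$, where the left side is zero.

Let $\beta'\ne\beta^*$ be a candidate, $J=\cB(\beta')\setminus\cB^0$, $u=\beta'-\beta^*$ and $v=Xu$. The vector $u$ has a jump of size at least $\delta/2$ at each index of $J$. Since $\sum_j\|u_j-u_{j-1}\|^2\le4\|u\|^2$,
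\begin{equation}\label{far}
\|v\|\ge\sqrt{m_0n|J|}\;\delta/4=\sqrt{m_0|J|}\;\ell/4 .
\end{equation}
Write $\psi(e_i^*)-\psi(e_i')=\gamma_iv_i$ with $\gamma_i\in[0,1]$. The contribution of observation $i$ to $U_n(\beta^*,\beta')$ is
\[
v_i\psi(e_i^*)-\tfrac12\gamma_iv_i^2+\tfrac12(1-\gamma_i)v_i^2\sgn(|e_i^*|-|e_i'|).
\]
This is always at most $v_i\psi(e_i^*)+v_i^2/2$. Now let $i\notin T$, so that $|e_i^*|<1$. If $|e_i'|\le1$, we can take $\gamma_i=1$. Otherwise the sign is $-1$. In both cases the contribution equals $v_i\psi(e_i^*)-v_i^2/2$. By \eqref{half} and \eqref{score},
\[
U_n(\beta^*,\beta')\le\sum_iv_i\psi(e_i^*)-\tfrac12\|v\|^2+\|v_T\|^2\le C\sqrt{|J|\ell}\,\|v\|-\vartheta\|v\|^2 .
\]
Since $v\ne0$, this is negative for large $n$ by \eqref{far}. Hence $\check\beta=\beta^*$. Substituting (A4) into \eqref{tail} gives \eqref{rateH}.\fin

\noindent\textbf{Proof of Theorem \ref{thL}.}\\
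Let $w=1$ if $h>1$, and $w=2r$ otherwise. In both cases $wh>1$. We can therefore fix $\mu$ and then $\gamma\in(0,1)$ such that
\[
m_0<\mu<\min(M_0,C_0^2,w\kappa C_0^2),\qquad m_0\le\mu(1-\gamma)^2,\qquad\mu(1+\gamma)^2\le M_0 .
\]
Let $m$ be the largest power of two not exceeding $s_*/4$, and let $b=\lfloor g/m\rfloor\ge\ell^2$. Split the first $mb$ groups into $m$ blocks of length $b$. Note that $mb/g\to1$. Let $H_m$ be the Sylvester--Hadamard matrix. For $j\le m$, let $z_j\in\R^d$ equal $(H_m)_{jk}/\sqrt{mbp}$ on all coordinates of block $k$, and zero outside the blocks. These vectors are orthonormal. In this proof $\Pi=\sum_jz_jz_j^\top$, which averages the $bp$ coordinates of each block.

\emph{Step 1: an orthogonal design.} We construct a matrix $X_0$ whose entries are bounded in absolute value by a constant smaller than $C_0$, and disjoint sets $I_1,\dots,I_m$ of $w$ rows each, such that
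\begin{equation}\label{X0}
X_0^\top X_0=\mu nI_d,\qquad X_0z_j=\sqrt{\mu n/w}\;\one_{I_j}.
\end{equation}
If $n=gp$ is a power of two, then $h>1$ and $w=1$. In this case $X_0=\sqrt\mu\,H_m\otimes H_{n/m}$ has these properties.

If $\kappa<1$, we stack matrices with orthogonal row spaces, as in \cite{CD}. Hadamard matrices exist in all orders $2^i12^j$. The ratio of consecutive such orders tends to one, because $\log12/\log2$ is irrational. So there is one of order $n_0$ with $d\le n_0\le n-wm$ and $n_0/n\to1$. Let $H$ consist of $d$ of its columns, multiplied by random signs. By Hoeffding's inequality, for some choice of signs all entries of $H\Pi$ are $O(\sqrt{\ell/b})=o(1)$. Form $X_0$ from
\begin{itemize}
\item the $n_0$ rows of $\sqrt{\mu n/n_0}\,H(I_d-\Pi)$;
\item $w$ copies of $\sqrt{\mu n/w}\,z_j^\top$ for each $j$, indexed by $I_j$;
\item enough zero rows to reach $n$.
\end{itemize}
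Then \eqref{X0} holds. The entries are at most $\max\{\sqrt\mu,\sqrt{\mu/(w\kappa)}\}+o(1)$ in absolute value, as required.

\emph{Step 2: turning contrasts into jumps.} Let $f_k$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at the first coordinates of the second and third groups of block $k$, and zeros elsewhere. The vectors $f_k$ and $z_j$ are together orthonormal. Given a matrix $O$ with $m$ columns and orthonormal rows, and signs $\sigma_k$, put
\[
A=\sum_k\sigma_kf_k\Big(\sum_jO_{kj}z_j\Big)^\top,\qquad X=X_0(I_d-\gamma A).
\]
Then $\|A\|=1$ and $A^2=0$, and $X$ satisfies (A2). Each entry of $X_0A$ is a linear combination of the $\sigma_k$. Its squared coefficients sum to at most $2C_0^2\max_l\Pi_{ll}\le2C_0^2/b$. By Hoeffding's inequality, the signs can be chosen so that all these entries are $o(1)$. Then $X$ also satisfies (A1).

For $\theta\in\R^m$, define
\[
\beta(\theta)=\beta^\dagger+\sqrt{\frac w{\mu n}}\Big(\sum_j\theta_jz_j+\gamma\sum_k\sigma_k(O\theta)_kf_k\Big).
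\]
Here $\beta^\dagger$ changes only at the ends of the blocks. We choose its jumps so large that those of $\beta(\theta)$ at the same places exceed $\delta$, for the finitely many $\theta$ used below. Since $(I_d-\gamma A)(I_d+\gamma A)=I_d$,
\begin{equation}\label{obs}
X\beta(\theta)-X\beta^\dagger=\sum_j\theta_j\one_{I_j},\qquad\|\beta(\theta)-\beta(\theta')\|\ge c\|\theta-\theta'\|/\sqrt n .
\end{equation}
Inside block $k$ there is no change if $(O\theta)_k=0$. Otherwise there are three, each of size at least $c|(O\theta)_k|/\sqrt n$. The total number of changes is at most $4m\le s$. From now on we subtract $X\beta^\dagger$ from the data.

\emph{Step 3: proof of (i).} Let $O$ be the identity. Let $\Xi$ be zero with probability $1/2$, and take each value $\pm2^k$, $k\ge0$, with probability $(1-2^{-\alpha})2^{-\alpha k}/4$. The error law is that of $\Xi$ plus an independent standard normal variable, centred at its $\tau$-quantile. It satisfies (A3) and (A4).

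Let $t\ge1$ be a power of two, and draw $\theta$ uniformly from $\{0,t\}^m$. The laws of $Y_{I_j}$ under $\theta_j=0$ and $\theta_j=t$ have a common mixture component of mass
\[
\omega=c_2t^{-\alpha r},
\]
for a constant $c_2\in(0,1)$. For $w=2r$, compare $\theta_j=0$ and $\Xi_{I_j}=(t,\dots,t,0,\dots,0)$ with $\theta_j=t$ and $\Xi_{I_j}=(0,\dots,0,-t,\dots,-t)$, where each pattern has $r$ nonzero entries. For $w=1$ we have $r=1$, and we compare $(\theta_j,\Xi)=(0,t)$ with $(t,0)$. When $w=1$, the claim also holds for a Student density $f$, because
\[
\int\min\{f(y),f(y-t)\}\,dy=2\int_{t/2}^\infty f(y)\,dy\ge ct^{-\alpha}.
\]

Reveal to the statistician which blocks were drawn from the common component. Their number is $\mathrm{Bin}(m,\omega)$. Given this information and the data, their $\theta_j$ remain independent and uniform. So for any guess $\widehat\theta\in\{0,t\}^m$, the number of wrong coordinates stochastically dominates $\mathrm{Bin}(m,\omega/2)$.

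Choose the largest $t$ with $m\omega\ge2$. It exists if $s_0$ is large, and $t\ge cm^{1/(\alpha r)}$. Then $\PP[\widehat\theta\ne\theta]\ge1-e^{-1}$. The set $\cB(\beta(\theta))$ determines $\theta$, so the detection bound follows.

For estimation, let $\beta(\widehat\theta)$ be a nearest point of the family to $\widehat b$. By \eqref{obs}, $\|\widehat b-\beta(\theta)\|\ge c\|\widehat\theta-\theta\|/\sqrt n$. The same $t$ gives the lower bound $cm^{1/(\alpha r)}/\sqrt n$. With $t=1$ and $s_0$ large, at least $c_2m/4$ coordinates are wrong with probability at least $1/2$. This gives the lower bound $c\sqrt{m/n}$. The larger of the two is the bound in (i).

\emph{Step 4: proof of (ii).} We use priors with matching moments, as in \cite{LNS}. Take $O=m^{-1/2}(1,\dots,1)$. For $a\in[0,1]$, let $q(a)$ be the $\tau$-quantile of
\[
F_a=(1-a)N(0,1)+aN(1,1).
\]
The function $q$ is smooth and increasing, and it is not a polynomial. Indeed, its inverse is $a(x)=(\Phi(x)-\tau)/(\Phi(x)-\Phi(x-1))$, where $\Phi$ is the standard normal distribution function. This formula is analytic on $\R$, and $a(x)/x\to\infty$ as $x\to\infty$. If $q$ were a polynomial, the identity $q(a(x))=x$ would extend to $\R$, which is impossible.

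Hence $q^{(w+1)}$ is nonzero somewhere in $(0,1)$. We can thus fix equally spaced points $a_0,\dots,a_{w+1}$ such that
\[
\sum_k(-1)^k\binom{w+1}{k}q(a_k)\ne0,\qquad\max_{k,l}|q(a_k)-q(a_l)|\le\frac1{3\sqrt w}.
\]
Let $\pi_0$ and $\pi_1$ put mass $2^{-w}\binom{w+1}{k}$ on $a_k$, for even and odd $k$ respectively. Their moments agree up to order $w$, so
\begin{equation}\label{match}
\int F_a^{\otimes w}\,d\pi_0(a)=\int F_a^{\otimes w}\,d\pi_1(a).
\end{equation}
On the other hand, the two constants $q_\iota=\int q\,d\pi_\iota$, $\iota=0,1$, are different.

Under hypothesis $\iota$, draw $A_1,\dots,A_m$ independently from $\pi_\iota$. Give the errors in $I_j$ the law $F_{A_j}$ shifted by $-q(A_j)$, and give the other errors a fixed admissible law. Given the $A_j$, the errors are independent and satisfy (A3) and (A4). Set
\[
\chi=\frac1m\sum_jq(A_j)-q_\iota,\qquad\theta_j=q(A_j)-q_0-\chi .
\]
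Then $O\theta=\sqrt m\,(q_\iota-q_0)$. So the first block contains no change under hypothesis $0$, and contains changes of size at least $c\sqrt{m/n}$ under hypothesis $1$.

The observations in $I_j$ have the law $F_{A_j}$ shifted by $-q_0-\chi$. Without the shift by $\chi$, the two marginal laws of the data would coincide, by \eqref{match}. This shift acts on $mw$ coordinates, each with a standard normal component. It therefore changes each marginal law by at most $\frac12\sqrt{mw}\,\E|\chi|\le1/6$ in total variation. The two hypotheses are within distance $1/3$, so every test has average error at least $1/3$. This proves (ii).\fin

\noindent\textbf{Proof of Theorem \ref{thC}.}\\
By (A4), $\E\min(\ep_i^2/L^2,1)\le CL^{-\min(\alpha,2)}\log L\le s^{-1}\ell^{-17}$. We now rescale so that $L=1$. Let $\Pi=I_d-W^\top W$, a projection of rank $mp$, and let $z=X^\top(\psi(\ep_i))_{i\le n}$.

The variables $\psi(\ep_i)$ are centred, are bounded by $2$, and have variance at most $4s^{-1}\ell^{-17}$. Each row $y$ of $W$, if there is any, satisfies
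\[
\|Xy\|\le\sqrt{M_0n},\qquad\|Xy\|_\infty\le C_0\sqrt{2g/m}\le C\sqrt{n/s}\,\ell^{-3}.
\]
Also, $\E\|\Pi z\|^2\le Cn\ell^{-11}$. By the inequalities of Bernstein and Markov, with high probability
\[
\|Wz\|_\infty\le\lambda/2,\qquad\|\Pi z\|\le\sqrt n/\ell .
\]
Let $T=\{i:|\ep_i|>1/2\}$, whose inclusion probabilities are at most $4s^{-1}\ell^{-17}$. Apply Lemmas \ref{lemP} and \ref{lemU} with $(r,\vartheta)=(1,1/4)$ and with $m$ in place of $s$. The set $T$ is thin except with probability $O(\ell^{-2})$. Hence, with high probability,
\begin{equation}\label{last}
\|v_T\|\le\|v\|/2\qquad\text{for all }v\in X\Theta(2m).
\end{equation}

Put $R=1/(2\sqrt{M_0n})$ and suppose that $\|\overline\beta-\beta^0\|>R$. By convexity, there is a $u$ with $\|u\|=R$ for which the objective at $\beta^0+u$ is at most its value at $\beta^0$. Let $v=Xu$, so that $\|v\|_\infty\le1/2$. The loss is convex, and is quadratic on $[-1,1]$. Therefore
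\[
V_n(\beta^0+u)-V_n(\beta^0)\ge-z^\top u+\tfrac12\big(\|v\|^2-\|v_T\|^2\big).
\]
Each change of $\beta^0$ lies inside at most $C\ell$ bisected intervals. So $W\beta^0$ has at most $Cs\ell$ nonzero entries, and
\[
\|W(\beta^0+u)\|_1-\|W\beta^0\|_1\ge\|Wu\|_1-C\sqrt{s\ell}\,R .
\]
Combining these bounds, we get
\begin{equation}\label{basic}
\tfrac12\big(\|v\|^2-\|v_T\|^2\big)+\tfrac\lambda2\|Wu\|_1\le R\|\Pi z\|+C\lambda\sqrt{s\ell}\,R\le C\ell^{-1/2}.
\end{equation}
In particular, $\|Wu\|_1\le C\sqrt{s\ell}\,R$. Let $u'$ be the sum of $\Pi u$ and the $\lceil s\ell^2\rceil$ largest components of $u$ along the rows of $W$, or all of them if there are fewer. Each component adds at most three changes, so $u'\in\Theta(2m)$. Moreover,
\[
\|u-u'\|\le\|Wu\|_1/\sqrt{s\ell^2}=o(R).
\]
By \eqref{last} and (A2), $\|v_T\|\le(1/2+o(1))\|v\|$. Since $\|v\|^2\ge m_0/(4M_0)$, this contradicts \eqref{basic} for large $n$.\fin

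\end{document}
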